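# Optimal Recovery Time of Locally Private Collaborative Learning for Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the collaborative bandit model of Chen et al., each of $N$ agents stores only its preferred arm and consults the others through $\varepsilon$-locally private reports. We ask how long such a population needs to abandon a wrong consensus, given that it should be unanimous on the best arm most of the time. Without privacy, polynomial time suffices. With privacy, we prove that the optimal time over all rules that treat agents alike and arms alike is**

$$\exp\left[\left(\frac18+o(1)\right)\left(\frac{N\ln^4N}{3\sinh^2(\varepsilon/2)}\right)^{1/3}\right].$$

**The leading constant depends on neither the number of arms nor their qualities. We also determine the effect of tolerating $N^\beta$ dissenters. The logarithm of the optimal time keeps the order $N^{1/3}\ln^{4/3}N$ for $\beta<1/3$ and is $\Theta(N^{1-2\beta})$ for $1/3\le\beta<1/2$. The time is polynomial for $\beta\ge1/2$. The lower bounds allow arbitrary interaction within an update, and the matching algorithm needs only two-bit replies.**

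***Index Terms*—Collaborative learning, local differential privacy (LDP), multiarmed bandits, self-stabilization.**

## I. Introduction

Devices that cannot store a reward history can still find the best of $K$ arms by imitating one another [2]. Chen *et al.* [1] proposed an algorithm, PPCL, that does this under local differential privacy (LDP). An agent polls the population, estimates the popularity of each arm from perturbed replies, samples an arm accordingly, and adopts it after a successful pull. To suppress the dissent created by the perturbation, an agent stays put when the estimated popularity of its own arm is at least $\alpha=1-1/(2K)$.

PPCL starts with the agents spread evenly over the arms. If the arm qualities change after it has converged, it starts instead from a wrong consensus, which the threshold protects as firmly as the right one. We show that PPCL then needs time $\exp(\Omega(N^2))$ to recover. How much of this delay is forced by privacy?

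We answer this question for every fixed $K\ge2$ and $\varepsilon>0$. Consider the private rules under which, at least half of the time, fewer than $N^\beta$ agents prefer a suboptimal arm. The case $\beta=0$ is unanimity. Let $T_N(\beta)$ be the least worst-case recovery time of such a rule. We prove that

$$\ln T_N(\beta)=\begin{cases}\left(\dfrac18+o(1)\right)\left(\dfrac{(1-3\beta)^4N\ln^4N}{3\sinh^2(\varepsilon/2)}\right)^{1/3},&0\le\beta<1/3,\\[3mm] \Theta(N^{1-2\beta}),&1/3\le\beta<1/2,\end{cases}\tag{1}$$

and that $T_N(\beta)\le N^{O(1)}$ for $\beta\ge1/2$.

The exponent $1/3$ balances two costs. A typical poll cannot detect fewer than about $\sqrt N$ dissenters. An agent that acts only on poll outcomes of probability $e^{-u}$ can react to about $\sqrt{N/u}$ dissenters, but it is slower by a factor $e^u$. Smaller minorities are treated almost like a lone dissenter, and unanimity requires that lone dissenters be recalled. A minority can therefore become visible only through a rare fluctuation, whose probability turns out to be $\exp(-\Theta(\sqrt{N/u}\,\ln^2N))$.

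Organization: Section II reviews earlier work, and Section III defines the problem. Section IV describes our algorithm. Section V analyzes it and proves the matching lower bound. Section VI compares the result with PPCL and with nonprivate learning, and Section VII concludes.

## II. Related Work

Cover and Hellman [3] determined the best performance of a single finite-memory player on two arms. Gaining accuracy by acting only on rare, informative observations is an idea from their work. Celis *et al.* [4] and Su *et al.* [2] analyzed sample-and-adopt dynamics in groups, and private versions appear in [1] and [5]. These papers analyze particular algorithms and give no lower bound on recovery that holds for all rules.

The closest general lower bounds concern spreading the opinion of a source agent. Becchetti *et al.* [6] showed that memoryless anonymous agents need $\Omega(N^2)$ activations, even if they see the whole configuration. Like them, we use the fact that one rule must serve whichever opinion is correct. For noisy observations of $h$ peers per round, Boczkowski *et al.* [7] proved a bound of $\Omega(N/h)$ rounds. D'Archivio *et al.* [8] matched it up to a logarithmic factor, using memory that grows with $N$. These bounds are polynomial, whereas (1) is stretched exponential even though every agent can sample the arms itself. The dependence of escape times on noise has also been studied for specific dynamics in evolutionary games [9].

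Lemma 1 below is a group form of privacy amplification by shuffling [10]. For a single changed input, the expression of the shuffled likelihood ratio as an average is known, as are sharp Gaussian asymptotics [11]–[13]. We prove the version we need directly. Our algorithm uses randomized response [14] to emulate a chain with the product-form stationary law of a zero-range process. Condensation of such laws on the most favorable site is classical [15]. To our knowledge, the recovery problem for this model and the answer (1) are new.

## III. Problem Definitions and Model

As in [1], arm $k\in\{1,\dots,K\}$ gives independent Bernoulli rewards of mean $\varphi_k$. We assume $1>\varphi_1>\varphi_2\ge\dots\ge\varphi_K>0$, and a bound $0<\mu\le\varphi_1-\varphi_2$ is known. Agent $i$ has an independent Poisson clock of rate $\lambda$. Between updates it stores only its preference $C_i$.

When its clock ticks, an agent becomes the *requester*. The other $N'=N-1$ agents, the *respondents*, are presented to it in a fresh uniformly random order. They may exchange finitely many discrete messages, with arbitrary interaction. Each message depends on its sender's preference, its sender's private coins, and earlier messages of this exchange. The requester may also pull one arm and use the reward. It then chooses its new preference, and everything else is forgotten.

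A *rule* specifies this procedure. It must be the same for all agents and invariant under relabeling the arms. It may depend on $N$ and the other parameters, and even on the unordered list of qualities. PPCL is such a rule.

The *view* $\omega$ of an update consists of its messages, pull, reward and final choice. Since the coins are independent, the probability of $\omega$ when the respondent in position $i$ prefers $k_i$ has the form

$$w_0(\omega)\prod_{i=1}^{N'}w_i(\omega,k_i).\tag{2}$$

*Definition 1 (LDP):* An exchange is $\varepsilon$-LDP if changing the preference of the respondent in any one position changes the probability of every view by a factor of at most $e^\varepsilon$.

As in [1], privacy is required per exchange.

The vector $x=(x_1,\dots,x_K)$ of preference counts is a Markov chain on a set $\mathcal S$ of at most $(N+1)^{K-1}$ states. Write $e_k$ for the $k$th unit vector, and put

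$$x^*=Ne_1,\qquad \mathcal A_\beta=\{x:N-x_1<N^\beta\}.$$

Thus $\mathcal A_0=\{x^*\}$.

The analysis in [1] treats unanimous states as absorbing, but in PPCL they are only long-lived. With positive probability every perturbed reply equals $e_k$, and the requester then moves to arm $k$ with probability $\varphi_k$. We therefore measure accuracy in stationarity.

*Definition 2 (Recovery time):* A rule is *$\beta$-accurate* if every stationary distribution gives $\mathcal A_\beta$ mass at least $1/2$. Its *recovery time* is the maximum, over initial states, of the expected time to hit $\mathcal A_\beta$. We let $T_N(\beta)$ be the infimum of the recovery time over $\beta$-accurate $\varepsilon$-LDP rules.

Throughout, $K,\varepsilon,\lambda,\mu,\beta$ and the qualities are fixed, and $N$ is sufficiently large. Constants $C\ge1$ and asymptotic notation may depend on the fixed parameters but never on the rule. Table I collects the main quantities.

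**TABLE I. Frequent Notations**

| Notation | Definition |
|---|---|
| $L$ | $\ln N$ |
| $I$ | $4\sinh^2(\varepsilon/2)$ |
| $D$ | $\lceil N^\beta\rceil$ |
| $\kappa$ | $\varphi_2/\varphi_1$, which is at most $e^{-\mu}$ |
| $\ell$ (for $\beta<1/3$) | $(1/3-\beta)L$ |
| $u_*$ (for $\beta<1/3$) | $(\ell^4N/(128I))^{1/3}$ |
| $s$ (for $\beta<1/3$) | $\sqrt{2Iu_*/N}$ |

The first line of (1) equals $(3+o(1))u_*$. Moreover,

$$s=N^{-1/3+o(1)},\qquad \ell^2/(4s)=2u_*.\tag{3}$$

## IV. Collaborative Learning

The algorithm makes an agent leave an arm with $n$ supporters with probability roughly proportional to $1/n$. Popularity then gives an arm no advantage, and the rewards determine the drift. Very small groups get an additional tendency to leave, which produces unanimity.

Let $Q_\eta(y\mid b)$ be randomized response, which reports a bit $b$ truthfully except with probability $q_\eta=1/(1+e^\eta)$. The quantity $\xi_\eta(y)=(y-q_\eta)/(1-2q_\eta)$ is an unbiased estimate of $b$.

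The parameters are a split $\varepsilon=\varepsilon_1+\varepsilon_2$, numbers $z,A,\Lambda$, and three tests $f_+,f_-,f_\circ:\{0,1\}^{N'}\to\{0,1\}$. Put $\eta_r=\varepsilon_r-2z$ for $r=1,2$. Given an input vector with $m$ ones, let $c(m)$ and $d(m)$ be the means of $f_+$ and $f_-$ when its bits are passed independently through $Q_{\eta_1}$. Define $h(m)$ likewise from $f_\circ$ and $Q_{\eta_2}$.

*Parameters for $\beta<1/3$:* Take $\varepsilon_2=L^{-1/8}$ and $z=s/\sqrt L$. With $\bar R(y)=\frac1{N'}\sum_i e^{\eta_1(2y_i-1)}$, let

$$f_+=\mathbf 1\{\bar R\ge1+s\},\qquad f_-=\mathbf 1\{\bar R\le1-s\},\qquad f_\circ=\mathbf 1\Big\{\sum_i\xi_{\eta_2}(y_i)\ge \frac N{2K}\Big\},$$

$$A=\frac{L\,c(0)}{N^\beta d(0)},\qquad \Lambda=A+\exp(u_*L^{-1/4}).$$

*Parameters for $1/3\le\beta\le1/2$:* Take $\varepsilon_1=\varepsilon_2=\varepsilon/2$, let all three tests be identically 1, and set

$$A=0,\qquad z=\frac{4K}{\mu N^\beta},\qquad \Lambda=N^{4K}\exp\left(\frac{z^2N}{2\tanh^2(\varepsilon/4)}\right).$$

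For $\beta>1/2$, use the rule for $\beta=1/2$.

For $r\in\{1,2\}$ and $t\in[0,z]$, define weights $W_t(y,v)$ by

$$\sum_{v\in\{0,1\}}W_t(y,v)\,Q_{\varepsilon_r}(v\mid b)=(1-t)^bQ_{\eta_r}(y\mid b),\qquad y,b\in\{0,1\}.\tag{4}$$

A positive function of $b$ whose two values have ratio in $[e^{-\varepsilon_r},e^{\varepsilon_r}]$ is a unique nonnegative combination of $Q_{\varepsilon_r}(0\mid\cdot)$ and $Q_{\varepsilon_r}(1\mid\cdot)$. Since $1-t\ge e^{-2z}$, the weights exist and are nonnegative. For a test $f$ and a vector $V^r$ of replies, put

$$\Phi^r_t[f]=\sum_{y\in\{0,1\}^{N'}}f(y)\prod_iW_t(y_i,V_i^r),\qquad \Psi^r[f]=\int_0^z\Phi^r_t[f]\,dt.$$

For our tests these quantities depend only on the number of ones in $V^r$, so two temporary counters suffice to collect the replies.

> **Algorithm 1: Private learning with optimal recovery**
>
> When the clock of agent $i$ ticks:
>
> 1) *Collection:* Draw an ordered pair $(k,l)$ of distinct arms uniformly and announce it. Each respondent returns the indicator that it prefers $k$ through $Q_{\varepsilon_1}$ and, independently, the indicator that it prefers $l$ through $Q_{\varepsilon_2}$. Call the reply vectors $V^1$ and $V^2$.
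> 2) *Estimation:*
>    - If $C_i=k$, the candidate is $l$ and $Z=(\Psi^1[f_+]+A\,\Phi^1_0[f_-])\,\Phi^2_0[f_\circ]$.
>    - If $C_i=l$, the candidate is $k$ and $Z=\Phi^1_0[f_+]\,\Psi^2[f_\circ]$.
>    - Otherwise, stop.
> 3) *Update:* With probability $\min\{Z/\Lambda,1\}$, pull the candidate, and adopt it if the reward is 1.

For $\beta<1/3$ the algorithm needs no information about the qualities, not even $\mu$.

## V. Theoretical Analysis

We first quantify how much a small minority can influence one update. Both the upper and the lower bound rest on this estimate.

### A. Visibility of a Small Minority

Fix an $\varepsilon$-LDP exchange, the requester's preference, and an arm $j$. Let $\mathbb P_0$ be the law of the view when all respondents prefer $j$. Let $\mathbb P_m$ be its law when $m$ respondents, in random positions, prefer given arms $k_1,\dots,k_m\ne j$ instead. Using (2), define

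$$R_i(k)=\frac{w_i(\omega,k)}{w_i(\omega,j)}\in[e^{-\varepsilon},e^\varepsilon],\qquad \bar R(k)=\frac1{N'}\sum_iR_i(k).$$

Also put $a(u)=(1+2L^{-1/2})\sqrt{2Iu/N}$.

*Lemma 1:* For $m\le\sqrt N$,

$$C^{-1}\prod_{r=1}^m\bar R(k_r)\le\frac{\mathbb P_m(\omega)}{\mathbb P_0(\omega)}\le C\prod_{r=1}^m\bar R(k_r).\tag{5}$$

Moreover, for $L\le u\le\sqrt N$ and every event $E$,

$$C^{-1}e^{-a(u)m}\big(\mathbb P_0(E)-e^{-u}\big)\le\mathbb P_m(E)\le Ce^{a(u)m}\big(\mathbb P_0(E)+e^{-u}\big).\tag{6}$$

*Proof:* The ratio in (5) is the average of $\prod_rR_{i_r}(k_r)$ over tuples of distinct positions. There are between $(N')^m/C$ and $(N')^m$ such tuples. Dropping distinctness gives the upper bound. Summing over one position at a time gives the lower bound

$$\prod_r\Big(\bar R(k_r)-\frac{me^\varepsilon}{N'}\Big)\ge\Big(1-\frac{me^{2\varepsilon}}{N'}\Big)^m\prod_r\bar R(k_r).$$

This proves (5).

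For every set $B$ of positions, $\mathbb E_0\prod_{i\in B}R_i(k)=1$, because the product is a likelihood ratio. Let $\chi$ be the affine function that agrees with $v\mapsto e^{t(v-1)}$ at $v=e^{\pm\varepsilon}$. By convexity, and then by expanding the product,

$$\mathbb E_0e^{tN'(\bar R(k)-1)}\le\mathbb E_0\prod_i\chi(R_i(k))=\chi(1)^{N'}.$$

Here $\chi(1)=\mathbb Ee^{t(U-1)}$, where $U\in\{e^{-\varepsilon},e^\varepsilon\}$ has mean 1. The variance of $U$ is $(e^\varepsilon-1)(1-e^{-\varepsilon})=I$. Hence $\ln\chi(1)=It^2/2+O(|t|^3)$ as $t\to0$.

Put $a_0=(1+L^{-1/2})\sqrt{2Iu/N}$, $\theta=N'a_0/I$ and $Y=\max_k|\bar R(k)-1|$. Then $a_0=O(N^{-1/4})$ and $\theta\ge\sqrt N\ge m$. Taking $t=\pm a_0/I$ gives

$$\mathbb E_0e^{\theta(Y-a_0)}\le2K\exp\Big(-(1-O(a_0))\frac{N'a_0^2}{2I}\Big)\le e^{-u}.$$

The upper bound in (6) now follows from (5) and

$$\prod_r\bar R(k_r)\le e^{mY}\le e^{ma_0}\big(1+e^{\theta(Y-a_0)}\big).$$

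For the lower bound, $\mathbb P_0(Y>a_0)\le e^{-u}$. On $\{Y\le a_0\}$ the product is at least $(1-a_0)^m\ge e^{-a(u)m}$. ∎

### B. Learnability

Define

$$g_0(n)=1-(1-z)^n,\qquad g(n)=g_0(n)+nA\frac{d(n-1)}{c(n-1)},\qquad g!(n)=\prod_{i=1}^ng(i).$$

Note that $g(n)\ge g_0(n)\ge z$ for $n\ge1$, and

$$\sum_{n\ge1}-\ln g_0(n)\le\int_0^\infty-\ln(1-e^{-zx})\,dx=\frac{\pi^2}{6z}\le\frac2z.\tag{7}$$

*Lemma 2:* Suppose that $V^r$ is generated from an input with $m$ ones, and let $\gamma(m)$ be the mean of the test $f$ when that input is passed through $Q_{\eta_r}$. Then $0\le\Phi_0^r[f]\le1$ and, for $\nu\ge1$,

$$\mathbb E\Phi^r_0[f]=\gamma(m),\qquad \mathbb E\Psi^r[f]=\gamma(m)\frac{g_0(m+1)}{m+1},\qquad \mathbb E\big(\Psi^r[f]^\nu\big)\le\exp\Big(\frac{\nu^2z^2N}{8\tanh^2(\varepsilon_r/2)}\Big).$$

*Proof:* Independence and (4) give $\mathbb E\Phi_t^r[f]=(1-t)^m\gamma(m)$. Integrating over $t$ gives the mean of $\Psi^r[f]$.

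Summing (4) over $y$ and using uniqueness gives $\sum_yW_t(y,v)=1-t\xi_{\varepsilon_r}(v)$. Thus

$$0\le\Phi_t^r[f]\le\exp\Big(-t\sum_i\xi_{\varepsilon_r}(V_i^r)\Big).$$

The summands are independent, have nonnegative means, and lie in an interval of length $1/\tanh(\varepsilon_r/2)$. Hoeffding's lemma gives the stated moment bound for each $\Phi_t^r[f]$. Jensen's inequality transfers it to $\Psi^r[f]$, since $z\le1$. ∎

*Lemma 3:* Let $\beta<1/3$. Then:

1. Both $c(0)$ and $d(0)$ are $\exp(-(1+o(1))u_*)$, and $\Lambda=e^{o(u_*)}$.
2. $\sum_{n\le N}\max\{\ln g(n),0\}\le(2+o(1))u_*$, and $g(n)\le1+N^{-2}$ for $n>L^2/s$.
3. $g(n)\ge nL/(CN^\beta)$ for $n\le D$, and $g(n)\ge1-o(1)$ uniformly for $n\ge D$.

*Proof:* When $m=0$, $\bar R$ is an average of independent, identically distributed two-valued variables. They have mean 1 and variance $4\sinh^2(\eta_1/2)=(1+o(1))I$. Since $N^{-1/2}\ll s\ll1$, the binomial moderate deviation estimate shows that both tails are $\exp(-(1+o(1))Ns^2/(2I))$. This proves 1).

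Write

$$g(n)=g_0(n)+nLN^{-\beta}\psi(n-1),\qquad \psi(m)=\frac{d(m)c(0)}{d(0)c(m)}.$$

The function $c$ is nondecreasing and $d$ is nonincreasing, so $\psi$ is nonincreasing. Apply Lemma 1 to the exchange in which each respondent sends one indicator through $Q_{\eta_1}$. Its average likelihood ratio is the statistic $\bar R$ in our tests.

For $m\le\sqrt N$, (5) gives $c(m)\ge C^{-1}(1+s)^mc(0)$ and $d(m)\le C(1-s)^md(0)$. For bounds in the other direction, use (6) with $u=2u_*$. Then $a(u)=(\sqrt2+o(1))s$, and $e^{-u}$ is negligible relative to $c(0)$ and $d(0)$. Together these give

$$C^{-1}e^{-3sm}\le\psi(m)\le Ce^{-2sm}\qquad(m\le\sqrt N).\tag{8}$$

For $n>L^2/s$, monotonicity and (8) give $g(n)\le1+CNLe^{-L^2}\le1+N^{-2}$. For $n\le L^2/s$, we have $g(n)\le1+e^{\ell'-2sn}$, where $\ell'=\ln(CL^3N^{-\beta}/s)=(1+o(1))\ell$. Since $\ln(1+e^y)\le\max\{y,0\}+e^{-|y|}$, these terms contribute at most

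$$\int_0^\infty\ln(1+e^{\ell'-2sx})\,dx\le\frac{\ell'^2+4}{4s}=(2+o(1))u_*,$$

by (3). This proves 2).

By (8), $g(n)\ge C^{-1}nLN^{-\beta}e^{-3sn}$ for $n\le\sqrt N$. As $sD\to0$, this gives the first claim of 3). The lower bound is log-concave in $n$. It exceeds 1 at $n=D$, and also at $n=L^{3/4}/s$, where it is $N^{1/3-\beta+o(1)}$. Hence $g\ge1$ between these points. Beyond them, $g\ge g_0\ge1-\exp(-L^{1/4})$. ∎

We compare Algorithm 1 with the *ideal chain* whose rates, for $j\ne k$ and $x_j\ge1$, are

$$\Gamma(x,x-e_j+e_k)=\varphi_k\,g(x_j)\,F(x_j-1,x_k),\qquad F(m,m')=c(m)h(m')+c(m')h(m).\tag{9}$$

Since $F$ is positive and symmetric, this chain is irreducible and reversible with respect to

$$\pi(x)\propto\prod_k\frac{\varphi_k^{x_k}}{g!(x_k)}.\tag{10}$$

*Lemma 4:* For $0\le\beta\le1/2$, we have $\pi(\mathcal A_\beta)\to1$. Furthermore, some state $x^\circ\in\mathcal A_\beta$ is hit by the ideal chain from every state in expected time at most $T_0$, where $T_0=\exp((3+o(1))u_*)$ if $\beta<1/3$ and $T_0=N^{2K}$ otherwise.

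*Proof:* Give each edge $(v,v')$ the conductance $\pi(v)\Gamma(v,v')$. Starting from $y$, the expected time spent at $y$ before hitting $x^\circ$ is $\pi(y)$ times the effective resistance between them [16, Ch. 9]. From any other start it is no larger. Effective resistance is at most the resistance of any connecting path. Choosing a path from each $y$ to $x^\circ$ therefore bounds every expected hitting time by

$$\sum_{y\in\mathcal S}\ \sum_{(v,v')\in\mathrm{path}(y)}\frac{\pi(y)}{\pi(v)\Gamma(v,v')}.\tag{11}$$

We also use the fact that every $x\notin\mathcal A_\beta$ has $x_k\ge N^\beta/K$ for some $k\ge2$.

*Case 1 [$\beta<1/3$]:* Take $x^\circ=x^*$. From $y$, repeatedly move one agent from a most popular suboptimal arm to arm 1. This takes at most $N$ steps, and the numerator of (10) increases at each step. By Lemma 3 and (7), every state $v$ on the path satisfies

$$\pi(y)/\pi(v)\le\exp\big((2+o(1))u_*+2K/z\big)=\exp\big((2+o(1))u_*\big).$$

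At each step, one of the two arguments of $F$ is at least $N/K-1$. At such arguments $h\ge1/2$, by Hoeffding's inequality. The rate of the step is therefore at least

$$\varphi_1zc(0)/2=\exp(-(1+o(1))u_*).$$

Now (11) gives the bound $T_0$.

For accuracy, the same estimates show that a state with $x_1<N/2$ has $\pi(x)/\pi(x^*)\le\kappa^{N/2}e^{O(u_*)}$. These states have total mass $o(1)$.

Fix $k\ge2$ and $n\ge1$. On the states with $x_k=n$, moving all supporters of $k$ to arm 1 is an injective map. By (10) and part 2) of Lemma 3,

$$\pi(x_k=n,\ x_1\ge N/2)\le2\kappa^n/g!(n).$$

For $N^\beta/K\le n\le D$, part 3) gives

$$g!(n)\ge n!\Big(\frac L{CN^\beta}\Big)^n\ge\Big(\frac L{eCK}\Big)^n\ge\frac L{eCK}.$$

For $n>D$ we have $g(n)\ge\sqrt\kappa$, and hence $g!(n)\ge\kappa^{n/2}L/(eCK)$. Summing over $k$ and $n\ge N^\beta/K$ gives mass $O(1/L)$.

*Case 2 [$1/3\le\beta\le1/2$]:* Here $F\equiv2$ and $g=g_0\le1$. The same injection and (7) give $\pi(x_k=n)\le e^{-\mu n+2/z}$. By the choice of $z$,

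$$\pi(\mathcal S\setminus\mathcal A_\beta)\le C\exp(-\mu N^\beta/(2K)).$$

Let $x^\circ$ maximize $\pi$. It has mass at least $1/|\mathcal S|$, so it lies in $\mathcal A_\beta$.

Since $g_0$ is increasing, $\ln\pi$ is a sum of concave functions of the coordinates. Thus, if $v_j>x^\circ_j$ and $v_k<x^\circ_k$, then

$$\frac{\pi(v-e_j+e_k)}{\pi(v)}\ge\frac{\pi(x^\circ)}{\pi(x^\circ+e_j-e_k)}\ge1.$$

Every state therefore has a path to $x^\circ$ of length at most $N$ along which $\pi$ does not decrease. All rates are at least $2\varphi_Kz$, so (11) is at most $|\mathcal S|N/(2\varphi_Kz)\le N^{2K}$. ∎

The next lemma is a standard perturbation estimate, included for completeness.

*Lemma 5:* Let $\Gamma'$ be a generator with $\sum_{y\ne x}|\Gamma'(x,y)-\Gamma(x,y)|\le\zeta$ for all $x$, where $\zeta T_0\le1/2$. Under $\Gamma'$, the expected time to hit $x^\circ$ is at most $2T_0$. Every stationary law $\pi'$ of $\Gamma'$ satisfies $|\pi'(E)-\pi(E)|\le2\zeta T_0$ for all $E\subseteq\mathcal S$.

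*Proof:* Let $H(x)$ be the expected hitting time of $x^\circ$ under $\Gamma$. Off $x^\circ$ we have $\Gamma H=-1$, so $\Gamma'H\le-1/2$. Optional stopping gives the first claim.

Let $J(x)$ be the expected integral of $\mathbf 1_E-\pi(E)$ under $\Gamma$ until $x^\circ$ is hit. Then $|J|\le T_0$ and $\Gamma J=\pi(E)-\mathbf 1_E$ off $x^\circ$. The identity also holds at $x^\circ$, because both sides have $\pi$-mean zero. Therefore $\pi'(E)-\pi(E)=\pi'(\Gamma'-\Gamma)J$, which gives the second claim. ∎

*Theorem 1:* Every stationary law of Algorithm 1 gives $\mathcal A_\beta$ mass $1-o(1)$. Its recovery time is at most $\exp((3+o(1))u_*)$ for $\beta<1/3$, and at most $N^{O(1)}\exp(O(N^{1-2\beta}))$ for $1/3\le\beta\le1/2$.

*Proof:* Let $\Gamma'$ be the generator of the algorithm multiplied by $K(K-1)\Lambda/\lambda$. A move from $j$ to $k$ arises from one of the pairs $(j,k)$ and $(k,j)$. Each pair contributes $x_j\varphi_k\mathbb E\min\{Z,\Lambda\}$ to its rate under $\Gamma'$.

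The vectors $V^1$ and $V^2$ are independent given the ordered preferences. By Lemma 2, the rate without truncation at $\Lambda$ would be

$$\varphi_k\big[g(x_j)c(x_j-1)h(x_k)+g_0(x_j)c(x_k)h(x_j-1)\big].\tag{12}$$

In both branches of the algorithm, $Z\le A+\Psi$, where $\Psi$ is the integral used in that branch. Hence, for $\nu\ge1$,

$$0\le\mathbb EZ-\mathbb E\min\{Z,\Lambda\}\le\mathbb E(\Psi^\nu)/(\Lambda-A)^{\nu-1}.\tag{13}$$

For $1/3\le\beta\le1/2$, (12) equals (9). With $\nu=2$, Lemma 2 bounds (13) by $N^{-4K}$. Thus we can take $\zeta=O(N^{1-4K})$ in Lemma 5.

For $\beta<1/3$, (12) differs from (9) by at most $NA\max_m\{d(m)h(m)\}/c(0)$. Hoeffding's inequality gives $h(m)\le e^{-\Omega(\varepsilon_2^2N)}$ for $m\le N/(4K)$. It also gives $d(m)\le e^{-\Omega(N)}$ for $m\ge N/(4K)$, since the mean of $\bar R$ is then $1+\Omega(1)$. So the difference is at most $e^{-\Omega(\varepsilon_2^2N)}$.

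To bound (13), take $\nu=L^{3/8}$. Since $z^2N/\varepsilon_2^2=O(u_*L^{-3/4})$, Lemma 2 gives $\mathbb E(\Psi^\nu)\le e^{O(u_*)}$. The denominator in (13) is $\exp((1-o(1))u_*L^{1/8})$. Thus we can take $\zeta=\exp(-u_*L^{1/8}/2)$.

In both cases $\zeta T_0\to0$. Lemmas 4 and 5 give the accuracy claim and a recovery time of at most $2T_0K(K-1)\Lambda/\lambda$. The bounds on $T_0$ and $\Lambda$ finish the proof. ∎

### C. Lower Bound

Fix $\beta<1/2$ and a $\beta$-accurate $\varepsilon$-LDP rule with recovery time $T$. Run this rule on the reference instance in which every quality is $1/2$, and suppose that all respondents prefer arm $j$. Define:

- $p$, the probability that a requester on $j$ leaves it;
- $p'$, the probability that a requester on another arm moves to $j$.

By invariance under relabeling, neither number depends on the arms involved.

An update uses at most one reward. Passing to the true qualities therefore multiplies the probability of each view by a factor between $2\min_k\min\{\varphi_k,1-\varphi_k\}$ and 2. If $p=0$, the state $Ne_2$ is absorbing and $T=\infty$. Otherwise put $u_0=\ln(N/p)\ge L$. The holding time at $Ne_2$ gives

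$$\ln T\ge u_0-O(L).\tag{14}$$

*Lemma 6:* There is a constant $C_1\ge1$ with the following property. If $u_0\le u\le\sqrt N$ and $a=a(u)$ satisfies $aD\le1$, then for every integer $1\le M\le\sqrt N$,

$$\ln T\ge u_0+M\ln\frac M{C_1D}-aM^2-O(L).\tag{15}$$

*Proof:* Fix an arm $j$ and call $n=N-x_j$ the *level* of $x$. Let $B(x)$ and $B'(x)$ be the total rates at which the level increases and decreases. Since $e^{-u}\le p/N$, (6) gives, for $n\le\sqrt N$,

$$\begin{aligned}C^{-1}Np\,e^{-an}&\le B(x)\le CNp\,e^{an},\\ C^{-1}n(p'-p/N)e^{-an}&\le B'(x)\le Cn(p'+p/N)e^{an}.\end{aligned}\tag{16}$$

First take $j=1$, and let $\pi_n$ be the mass of level $n$ under a stationary law. The flows between consecutive levels balance. As $aD\le1$, (16) implies

$$\pi_{n+1}\ge\frac{Np}{CD(p'+p/N)}\,\pi_n\qquad(0\le n<D).$$

If the displayed factor were at least 3, then $\sum_{n<D}\pi_n\le\pi_D/2$. The mass of $\mathcal A_\beta$ would be at most $1/3$, contrary to accuracy. So the factor is below 3. Since $D=o(N)$, it follows that

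$$p'-p/N\ge Np/(CD).\tag{17}$$

Now take $j=2$ and start at $Ne_2$. By (16) and (17), every state of level $1\le n\le\sqrt N$ satisfies

$$B(x)/B'(x)\le\rho_n:=CDe^{2an}/n.$$

Consequently the function $n\mapsto\sum_{i=0}^{n-1}\prod_{r=1}^i\rho_r^{-1}$ of the level is a supermartingale until the level hits $0$ or $M$. By optional stopping, an excursion from $Ne_2$ reaches level $M$ with probability at most $\prod_{n=1}^{M-1}\rho_n$.

The chain must reach level $M$ before it reaches $\mathcal A_\beta$. Each excursion is preceded by a holding time of mean $1/B(Ne_2)$. Therefore

$$T\ge\frac1{B(Ne_2)}\prod_{n=1}^{M-1}\rho_n^{-1}.\tag{18}$$

Finally, $B(Ne_2)\le CNp$ and $\ln((M-1)!)\ge M\ln(M/e)-L$, which gives (15). ∎

*Theorem 2:* Every $\beta$-accurate $\varepsilon$-LDP rule satisfies $\ln T\ge(3-o(1))u_*$ if $\beta<1/3$, and $\ln T=\Omega(N^{1-2\beta})$ if $1/3\le\beta<1/2$.

*Proof:* *Case 1 [$\beta<1/3$]:* By (14) we may assume $u_0\le3u_*$. Put

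$$u=\max\{u_0,u_*/4\},\qquad a=a(u)=(1+o(1))s\sqrt{u/u_*},\qquad M=\lfloor\ell/(2a)\rfloor.$$

Then $aD\to0$, $M=N^{1/3+o(1)}$, and $\ln(M/(C_1D))=(1+o(1))\ell$. Lemma 6 and (3) give

$$\ln T\ge u_0+(1-o(1))\frac{\ell^2}{4a}=u_0+(2-o(1))u_*\sqrt{u_*/u}.$$

If $u=u_*/4$, the last term alone is $(4-o(1))u_*$. Otherwise $u=u_0$, and the claim follows from $v+2/\sqrt v\ge3$ with $v=u/u_*$.

*Case 2 [$1/3\le\beta<1/2$]:* Put $M=\lceil eC_1D\rceil$. Suppose that $u_0\le\sqrt N$ and $a(u_0)M\le1/2$. Then Lemma 6 gives $\ln T\ge M/2-O(L)=\Omega(N^\beta)$, which suffices because $\beta\ge1-2\beta$. If either condition fails, then $u_0=\Omega(N^{1-2\beta})$, and (14) applies. ∎

### D. Privacy Preserving

*Theorem 3:* Algorithm 1 is $\varepsilon$-LDP in each exchange, and the request is independent of the requester's preference.

*Proof:* The pair $(k,l)$ is uniform and is announced at every tick. Given this pair, changing one respondent's preference changes the probabilities of its two independent bits by factors of at most $e^{\varepsilon_1}$ and $e^{\varepsilon_2}$. The product of these factors is $e^\varepsilon$. The rest of the view depends on that preference only through these bits. ∎

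Algorithm 1 treats agents alike and arms alike, so Theorems 1–3 together prove (1). They also give $T_N(\beta)\le N^{O(1)}$ for $\beta\ge1/2$, since $\mathcal A_\beta$ grows with $\beta$.

## VI. Comparisons

We now place the optimum between two natural benchmarks.

*Proposition 1:* Without privacy, some $0$-accurate rule has recovery time $N^{O(1)}$. PPCL needs expected time $\exp(\Omega(N^2))$ to reach $x^*$ from $Ne_2$.

*Proof:* Without privacy the requester can learn $x$. Set $g(1)=L$ and $g(n)=1$ for $n\ge2$. An agent on arm $j$ chooses another arm uniformly, pulls it with probability $g(x_j)/(x_jL)$, and adopts it on success. Up to a factor $\lambda/((K-1)L)$ in the rates, this is (9) with $F\equiv1$.

By (10), for $x\ne x^*$ the ratio $\pi(x)/\pi(x^*)$ is at most $\kappa^{N-x_1}/L$ if $x_1\ge1$, and at most $\kappa^N$ if $x_1=0$. So $\pi(x^*)\to1$. Along the paths of Lemma 4, Case 1, we have $\pi(y)/\pi(v)\le L$, so (11) is polynomial.

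For PPCL, choose a constant $\sigma>0$ with $(1-2\sigma)/(1+K\sigma)\ge\alpha$. By Hoeffding's inequality, all $K$ unnormalized popularity estimates are within $\sigma$ of the truth, except with probability $e^{-\Omega(N)}$. Suppose that this holds and that at most $\sigma N$ agents are off arm 2. The normalized estimate of arm 2 is then at least $\alpha$. A requester on arm 2 stays there, and any other requester moves there with probability at least $\alpha\varphi_2$. Thus the derivation of (18) applies with $\rho_n=e^{-\Omega(N)}$ and $M=\lfloor\sigma N\rfloor$. ∎

The improvement over PPCL does not require a different perturbation mechanism. If $\varepsilon_1=\varepsilon_2=\varepsilon/2$, the replies in Algorithm 1 are two coordinates of the vector that PPCL transmits. For $\beta<1/3$, define the remaining parameters with $I=4\sinh^2(\varepsilon/4)$, and apply Lemma 1 with $\varepsilon/2$ in the proof of Lemma 3. The proof of Theorem 1 then gives the upper bound in (1) with $\sinh(\varepsilon/4)$ in place of $\sinh(\varepsilon/2)$. The uneven split is used only to reach the optimal constant.

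## VII. Conclusion

For agents that store only a preference, local privacy raises the optimal time to replace a wrong unanimity from polynomial to $\exp(\Theta(N^{1/3}\ln^{4/3}N))$. We determined the leading constant in this exponent. We also showed that polynomial recovery with fewer than $N^\beta$ dissenters is possible exactly when $\beta\ge1/2$.

The results are asymptotic and the error terms decay slowly, so Algorithm 1 establishes tightness and is not tuned for small networks. The lower bound uses the symmetry and the preference-only memory of the model. It does not cover agents with persistent identifiers or additional hidden state. The case in which $K$ grows with $N$ remains open.

## References

[1] S. Chen, Y. Tao, D. Yu, F. Li, B. Gong, and X. Cheng, "Privacy-preserving collaborative learning for multiarmed bandits in IoT," *IEEE Internet Things J.*, 2021, doi: 10.1109/JIOT.2020.3015986.

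[2] L. Su, M. Zubeldia, and N. Lynch, "Collaboratively learning the best option, using bounded memory," 2018, arXiv:1802.08159.

[3] T. M. Cover and M. E. Hellman, "The two-armed-bandit problem with time-invariant finite memory," *IEEE Trans. Inf. Theory*, vol. IT-16, no. 2, pp. 185–195, 1970.

[4] L. E. Celis, P. M. Krafft, and N. K. Vishnoi, "A distributed learning dynamics in social groups," in *Proc. PODC*, 2017.

[5] Y. Tao, S. Chen, F. Li, D. Yu, J. Yu, and H. Sheng, "A distributed privacy-preserving learning dynamics in general social networks," 2020, arXiv:2011.09845.

[6] L. Becchetti, A. Clementi, A. Korman, F. Pasquale, L. Trevisan, and R. Vacus, "On the role of memory in robust opinion dynamics," 2023, arXiv:2302.08600.

[7] L. Boczkowski, E. Natale, O. Feinerman, and A. Korman, "Limits on reliable information flows through stochastic populations," *PLoS Comput. Biol.*, vol. 14, no. 6, 2018.

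[8] N. D'Archivio, A. Korman, E. Natale, and R. Vacus, "Fast and robust information spreading in the noisy PULL model," 2024, arXiv:2411.02560.

[9] G. E. Kreindler and H. P. Young, "Fast convergence in evolutionary equilibrium selection," *Games Econ. Behav.*, vol. 80, pp. 39–67, 2013.

[10] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, and A. Thakurta, "Amplification by shuffling: From local to central differential privacy via anonymity," in *Proc. SODA*, 2019.

[11] A. M. Girgis, D. Data, S. Diggavi, A. T. Suresh, and P. Kairouz, "On the Rényi differential privacy of the shuffle model," in *Proc. ACM CCS*, 2021.

[12] S. Takagi and S. P. Liew, "Analysis of shuffling beyond pure local differential privacy," 2026, arXiv:2601.19154.

[13] A. Shvets, "Fixed-composition shuffle asymptotics in the full-support Gaussian regime," 2026, arXiv:2602.09029.

[14] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, pp. 63–69, 1965.

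[15] M. R. Evans and T. Hanney, "Nonequilibrium statistical mechanics of the zero-range process and related models," *J. Phys. A*, vol. 38, pp. R195–R240, 2005.

[16] D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed. Providence, RI, USA: Amer. Math. Soc., 2017.
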